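# A Short Convergence Proof for Distributed Nonconvex Optimization with Inequality Constraints over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

Li, Gu, Wu, and Wu proposed a distributed method that minimizes a sum of smooth nonconvex functions under convex inequality constraints, using convex surrogates, an exact penalty, and gradient tracking. We give a short, self-contained proof of their convergence theorem: the agents reach consensus, their average is bounded, and each of its limit points is stationary. The setting is theirs: a jointly connected network with doubly stochastic weights, Lipschitz cost gradients, a coercive total cost, Lipschitz constraints satisfying Slater's condition, and square-summable but nonsummable step-sizes. The surrogate conditions must hold, and the penalty must be exact, at the iterates. The proof consists of one summed descent inequality and an elementary lemma on sequences. Using their bound on the total gradient, we also show that both requirements on the iterates are met for all sufficiently large penalty parameters, provided the agents start in the set where the surrogate conditions hold.

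## 1. Introduction

In multiagent optimization, each agent knows one term of a total cost and exchanges information with a changing set of neighbors. For convex costs, Nedić and Ozdaglar [1] combined subgradient steps with averaging. Di Lorenzo and Scutari [2] and Xu et al. [3] added a variable that tracks the total gradient, and [2] treated nonconvex costs by successive convex approximation (SCA). Li et al. [4] incorporated inequality constraints into this scheme through an exact penalty. Their convergence result [4, Theorem 7] is the subject of this paper.

Besides a descent inequality, the proof in [4] has three components. First, it compares the algorithm with auxiliary trackers and best responses driven by the average iterate, through four estimates whose proof is referred to [2, Proposition 9]. Second, it upgrades a vanishing lower limit of the best-response residual to a vanishing limit, by an argument referred to [5]. Third, it shows that a constraint qualification persists near a limit point and passes to the limit in the multipliers of the subproblems.

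Other analyses of gradient tracking are available. The closest is that of Scutari and Sun [6], who allow more general weights and unbounded gradients. They construct a Lyapunov-like function coupling the average dynamics with the consensus and tracking errors, for a nonsmooth term common to all agents. Nedić et al. [7] use small-gain estimates for strongly convex problems. Xin et al. [8] and Sharma et al. [9] obtain complexity bounds for stochastic methods on fixed graphs, the latter with the same penalty as [4]. Those bounds concern a randomly selected iterate, not every limit point. Alghunaim [10] builds a time-varying Lyapunov norm for unconstrained convex problems.

This paper makes two contributions.

(i) We prove the theorem of [4] without any of the three components above. The network errors are bounded by the steps actually taken and are absorbed after summation. A short lemma then shows that each limit point is approached along *some* subsequence with vanishing residual, which is all that stationarity requires. Thus we need no Lyapunov function for the network, no a priori bound on the search directions, and no continuity of the best-response map. Infeasible iterates and unequal penalty parameters are allowed.

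(ii) In [4], a penalty parameter that is exact for one subproblem is taken to be exact throughout the run. We prove that such a choice exists whenever the initial points lie in the set where the surrogate conditions hold. This supplement is not used in (i).

Several ingredients are known. Geometric mixing is classical [1], and bounding accumulated network errors by accumulated steps is a standard device; see [3, 7–9]. Our sequence lemma is related to the crossing argument of [11, 12] and to the trapping of trajectories of finite length in [13]. Unlike the crossing argument, it assumes no Lipschitz dependence of the residual on the iterate. The bound on multipliers by a Slater point, used in (ii), is also standard [14].

Sections 2 and 3 describe the problem and the method, and Section 4 states the results. Section 5 gives two examples, and Section 6 concludes. The proofs are in the Appendix.

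## 2. Problem Statement and Preparations

### 2.1. Problem Statement

We study

$$
\min_{x\in\mathcal K}\ F(x):=\sum_{i=1}^N f_i(x)\qquad\text{s.t. }g(x)\le 0, \tag{1}
$$

where $\mathcal K\subseteq\mathbb R^d$, agent $i$ holds $f_i$, and $g=(g_1,\dots,g_m)^T$ has convex, continuously differentiable components. The feasible set is denoted by $\chi$. As in [4], Slater's condition holds throughout: some $x^\circ\in\mathcal K$ and $\sigma>0$ satisfy $g_s(x^\circ)\le-\sigma$ for all $s$.

### 2.2. Assumptions and Definition

At time $k$, the agents use a weight matrix $A[k]=(a_{ij}[k])$. Its graph has an edge $(j,i)$ when $a_{ij}[k]>0$.

**Assumption 1.** There are an integer $B\ge1$ and a number $\vartheta\in(0,1)$ with the following properties.

- (A1) For each $n\ge0$, the union of the graphs at times $nB,\dots,(n+1)B-1$ is strongly connected.
- (A2) All diagonal entries and all nonzero entries of each $A[k]$ are at least $\vartheta$.
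- (A3) Each $A[k]$ is doubly stochastic.

**Assumption 2.**

- (B1) $\mathcal K$ is nonempty, closed, and convex.
- (B2) Each $f_i$ has an $L$-Lipschitz gradient on $\mathcal K$.
- (B3) $\|\nabla F\|\le L_F$ on $\mathcal K$.
- (B4) $\|\nabla g_s\|\le L_G$ on $\mathcal K$ for all $s$.
- (B5) $F$ is coercive on $\mathcal K$.

**Definition 3.** A point $x^*\in\chi$ is *stationary* for (1) if some $\rho\in\mathbb R^m_+$ satisfies

$$
0\in\nabla F(x^*)+\sum_s\rho_s\nabla g_s(x^*)+N_{\mathcal K}(x^*),\qquad \rho^Tg(x^*)=0, \tag{2}
$$

where $N_{\mathcal K}$ is the normal cone.

We quote one textbook result, the multiplier theorem of convex programming [15, Proposition 5.3.1]. Under Slater's condition, if $x^*$ minimizes a convex function $\varphi:\mathcal K\to\mathbb R$ over $\chi$, then some $\rho\in\mathbb R_+^m$ satisfies

$$
\varphi(x^*)\le\varphi(u)+\rho^Tg(u)\qquad\text{for all }u\in\mathcal K. \tag{3}
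$$

Taking $u=x^*$ gives $\rho^Tg(x^*)=0$, so $x^*$ minimizes $\varphi+\rho^Tg$ over $\mathcal K$. In particular, if $\nabla\varphi(x^*)=\nabla F(x^*)$, then (2) holds.

## 3. Development of the Algorithm

This section recalls the method of [4] in a normalized form.

### 3.1. Local SCA Approximation

At a base point $w$, agent $i$ replaces $f_i$ by a differentiable surrogate $\tilde f_i(\cdot;w)$ on $\mathcal K$. Gradients of surrogates refer to the first argument.

**Assumption 4.** There are a convex set $\Omega$ with $\chi\subseteq\Omega\subseteq\mathcal K$ and constants $\tau,\tilde L>0$ such that, for each $i$:

- (C1) $\tilde f_i(\cdot;w)$ is $\tau$-strongly convex on $\mathcal K$ for all $w\in\Omega$.
- (C2) Either $\tilde f_i(u;\cdot)$ is $\tilde L$-Lipschitz on $\Omega$ for all $u\in\mathcal K$, or $\nabla\tilde f_i(u;\cdot)$ is $\tilde L$-Lipschitz on $\Omega$ for all $u\in\mathcal K$.
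- (C3) $\nabla\tilde f_i(w;w)=\nabla f_i(w)$ for all $w\in\Omega$.

Taking $\Omega=\chi$ and the first alternative in (C2) gives the assumption printed in [4]. Taking $\Omega=\mathcal K$ and the second gives that of [2]. We cover both.

For a slope $\xi\in\mathbb R^d$, put

$$
\begin{aligned}
R_i(u;w)&=\tilde f_i(u;w)-\tilde f_i(w;w)-\nabla f_i(w)^T(u-w),\\
M_i(u;w,\xi)&=\xi^T(u-w)+R_i(u;w).
\end{aligned} \tag{4}
$$

For $w\in\Omega$, the model $M_i(\cdot;w,\xi)$ is $\tau$-strongly convex, with value $0$ and gradient $\xi$ at $w$. Hence

$$
M_i(u;w,\xi)\ge\xi^T(u-w)+\frac\tau2\|u-w\|^2. \tag{5}
$$

For $u,v\in\mathcal K$ and $w,w'\in\Omega$, either alternative in (C2) gives

$$
\big|\tilde f_i(u;w)-\tilde f_i(v;w)-\tilde f_i(u;w')+\tilde f_i(v;w')\big|
\le\tilde L\,(2+\|u-v\|)\,\|w-w'\|, \tag{6}
$$

by the triangle inequality or the mean value theorem, respectively. Setting $v=w$ and letting $w\to w'$ shows that $R_i(u;\cdot)$ is continuous on $\Omega$.

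### 3.2. Exact Penalty Function Method

Let $p=\max\{0,g_1,\dots,g_m\}$. This function is convex, vanishes on $\chi$, and is $L_G$-Lipschitz on $\mathcal K$. At the iterate $x_i[k]$, the constrained subproblem is

$$
\hat x_i[k]=\arg\min_{u\in\chi}\ M_i\big(u;x_i[k],\nabla F(x_i[k])\big). \tag{7}
$$

Its penalized version, with parameter $c_i>0$, is

$$
\min_{u\in\mathcal K}\ M_i\big(u;x_i[k],\nabla F(x_i[k])\big)+c_i\,p(u). \tag{8}
$$

Up to additive constants, these are problems (9) and (10) of [4]. That paper works under the following convention, which we make explicit.

> **(E)** For all $i$ and $k$, we have $x_i[k]\in\Omega$, and (7) and (8) have the same solution.

The second clause is the standing choice of penalty parameters in [4, Section 3.2]. The first says that the surrogate conditions hold where the surrogates are used. It is tacit in [4] and automatic when $\Omega=\mathcal K$. Section 5 shows that the theorem is false if either clause is omitted, and Proposition 7 shows how both can be secured.

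### 3.3. Consensus Update

Agent $i$ cannot evaluate $\nabla F(x_i[k])$, so it substitutes an estimate $Ny_i[k]$ and computes

$$
\tilde x_i[k]=\arg\min_{u\in\mathcal K}\ \big\{M_i\big(u;x_i[k],Ny_i[k]\big)+c_i\,p(u)\big\}. \tag{9}
$$

This is problem (17) of [4]. We do not assume that its solution is feasible. The agents then update

$$
x_i[k+1]=\sum_j a_{ij}[k]\Big(x_j[k]+\alpha[k]\big(\tilde x_j[k]-x_j[k]\big)\Big), \tag{10}
$$

$$
y_i[k+1]=\sum_j a_{ij}[k]\,y_j[k]+\nabla f_i(x_i[k+1])-\nabla f_i(x_i[k]). \tag{11}
$$

## 4. Algorithm and Convergence Results

**Algorithm 1** (Li et al. [4]). Choose $x_i[0]\in\mathcal K$ and $c_i>0$, and set $y_i[0]=\nabla f_i(x_i[0])$. For $k=0,1,\dots$, every agent performs (9), (10), and (11).

The step-sizes satisfy

$$
\alpha[k]\in(0,1],\qquad\sum_k\alpha[k]=\infty,\qquad\sum_k\alpha[k]^2<\infty. \tag{12}
$$

By convexity, all iterates stay in $\mathcal K$. The following lemma lets us treat their limit points one at a time.

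**Lemma 5.** *Let $z_k\in\mathbb R^d$ and $\alpha_k,\delta_k\ge0$ satisfy*

$$
\|z_{k+1}-z_k\|\le\alpha_k\delta_k,\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k\delta_k^2<\infty.
$$

*For every limit point $z^*$ of $\{z_k\}$, there is a subsequence along which $z_k\to z^*$ and $\delta_k\to0$.*

*Proof.* See Appendix (2). □

**Theorem 6** ([4, Theorem 7]). *Suppose that Assumptions 1, 2, and 4 hold, and that Algorithm 1 is run under (E) with step-sizes satisfying (12). Let $\bar x[k]=\frac1N\sum_i x_i[k]$. Then:*

*(i) $\{\bar x[k]\}$ is bounded, and each of its limit points is stationary for (1);*

*(ii) $\|x_i[k]-\bar x[k]\|\to0$ for every $i$.*

*Proof.* See Appendix (3). □

**Proposition 7.** *Suppose that Assumptions 1, 2, and 4 hold. Fix the weights, step-sizes satisfying (12), and initial points $x_i[0]\in\Omega$. There is a finite $c^*$ such that (E), and hence the conclusions of Theorem 6, hold whenever $\min_i c_i\ge c^*$.*

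*Proof.* See Appendix (4). □

**Remark 8.** The proof of Theorem 6 does not use the gradient bound (B3), which enters only in Proposition 7. The regularity of feasible points assumed in [4] is not invoked either, since Slater's condition suffices.

## 5. Two Examples

We show that neither clause of (E) can be omitted. Take $N=d=1$, $\mathcal K=[-1,1]$, $g(x)=x$, $x[0]=1$, and $\alpha[k]=1/(k+2)$.

*The penalty must be exact.* Let $F(x)=-x$, $\tilde f(u;w)=-u+\frac12(u-w)^2$, and $c_1=\frac12$. Assumptions 1, 2, and 4 hold with $\Omega=\mathcal K$. At $w=1$, the solution of (9) is $1$. The algorithm therefore stays at an infeasible point.

*The surrogate conditions must hold at the iterates.* Let $F(x)=x$. Put $\tilde f(u;w)=u+\frac12(u-w)^2$ for $w\le0$ and $\tilde f(u;w)=\frac12u^2$ for $w>0$. Assumptions 1, 2, and 4 hold with $\Omega=\chi$. For $w>0$ and any $c_1>0$, problems (7)–(9) all have solution $0$. Thus $x[k]=1/(k+1)\to0$, which is not stationary.

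## 6. Conclusions

Under the hypotheses and conventions of [4], convergence of the exact penalty method follows from one summed descent inequality and a subsequence argument. The same inequality shows that, for initial points in $\Omega$, all sufficiently large penalty parameters remain exact throughout the run. The threshold obtained depends on the problem, the weights, the step-sizes, and the initial points, and is not explicit.

## Appendix

Throughout, $C$ denotes a positive constant that may change from line to line but does not depend on the time indices. We abbreviate $A[k]$, $\alpha[k]$, and $\bar x[k]$ to $A_k$, $\alpha_k$, and $\bar x_k$. Matrices in $\mathbb R^{N\times d}$ carry the Frobenius norm. The projection $P=I-\frac1N\mathbf 1\mathbf 1^T$ subtracts the average row and commutes with every $A_k$.

### (1) Preliminaries

We include a proof of the following standard estimate.

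**Lemma A.1.** *Under Assumption 1, if $V_{k+1}=A_kV_k+W_k$ in $\mathbb R^{N\times d}$, then for all $n$,*

$$
\sum_{k\le n}\|PV_k\|^2\le C\Big(\|V_0\|^2+\sum_{k<n}\|W_k\|^2\Big).
$$

*Proof.* For $v\in\mathbb R^N$, Jensen's inequality and (A3) give $\|A_kv\|^2\le\sum_{i,j}a_{ij}[k]v_j^2=\|v\|^2$. Since the diagonal is positive, equality forces $v_i=v_j$ on every edge, and then $A_kv=v$. By (A1), each block product $A_{(n+1)B-1}\cdots A_{nB}$ therefore strictly shortens every nonzero $v\perp\mathbf 1$.

The $B$-tuples of matrices allowed by Assumption 1 form a compact set, because there are finitely many zero patterns and the nonzero entries lie in $[\vartheta,1]$. So there is $\gamma\in(0,1)$ such that every block product has norm at most $\gamma^B$ on the invariant subspace $\mathbf 1^\perp$. A product of $t$ consecutive matrices contains at least $t/B-2$ blocks, so its norm there is at most $\gamma^{t-2B}$.

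With $W_{-1}=V_0$, unrolling the recursion gives $\|PV_k\|\le C\sum_{t=0}^k\gamma^{k-t}\|W_{t-1}\|$. By Cauchy–Schwarz, $\|PV_k\|^2\le C\sum_{t=0}^k\gamma^{k-t}\|W_{t-1}\|^2$. Summing over $k\le n$ proves the claim. □

### (2) Proof of Lemma 5

Suppose there is no such subsequence. Then there are $\varepsilon>0$ and $k_0$ such that $\delta_k\ge\varepsilon$ whenever $k\ge k_0$ and $\|z_k-z^*\|<\varepsilon$. The truncated distance $h_k=\min\{\|z_k-z^*\|,\varepsilon\}$ satisfies

$$
h_{k+1}\le h_k+\alpha_k\delta_k^2/\varepsilon\qquad(k\ge k_0).
$$

Indeed, this is trivial if $h_k=\varepsilon$, and otherwise $\|z_{k+1}-z_k\|\le\alpha_k\delta_k\le\alpha_k\delta_k^2/\varepsilon$.

Hence $\limsup_k h_k\le h_n+\varepsilon^{-1}\sum_{k\ge n}\alpha_k\delta_k^2$ for all $n\ge k_0$. Letting $n\to\infty$ along a subsequence with $z_n\to z^*$ gives $h_k\to0$. Thus $\delta_k\ge\varepsilon$ for all large $k$, and so $\sum_k\alpha_k\delta_k^2=\infty$, a contradiction. □

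### (3) Proof of Theorem 6

We omit $[k]$ from the agents' variables when the time is $k$, and set $d_i=\tilde x_i-x_i$. Let $X_k,Y_k,D_k,G_k$ be the matrices with rows $x_i,\ y_i,\ d_i,\ \nabla f_i(x_i)$, respectively. Then

$$
X_{k+1}=A_kX_k+\alpha_kA_kD_k,\qquad Y_{k+1}=A_kY_k+G_{k+1}-G_k,\qquad Y_0=G_0. \tag{A.1}
$$

Define

$$
e_k=\|PX_k\|+\|PY_k\|,\qquad S_n=1+\sum_{k\le n}\alpha_k^2\|D_k\|^2 .
$$

Summing the rows in (A.1) gives $\bar x_{k+1}=\bar x_k+\frac{\alpha_k}{N}\sum_i d_i$ and $\sum_jy_j=\sum_j\nabla f_j(x_j)$. By the latter identity,

$$
Ny_i-\nabla F(w)=\sum_j(y_i-y_j)+\sum_j\big(\nabla f_j(x_j)-\nabla f_j(w)\big).
$$

Consequently,

$$
\|\bar x_{k+1}-\bar x_k\|\le\alpha_k\|D_k\|,\qquad
\|Ny_i-\nabla F(w)\|\le Ce_k\quad\text{for }w\in\{x_i,\bar x_k\}. \tag{A.2}
$$

**Step 1: network errors.** Lemma A.1 gives $\sum_{k\le n}\|PX_k\|^2\le CS_n$. Since $(A_k-I)X_k=(A_k-I)PX_k$, we have

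$$
\|G_{k+1}-G_k\|\le L\|X_{k+1}-X_k\|\le L\big(2\|PX_k\|+\alpha_k\|D_k\|\big).
$$

A second application of Lemma A.1, now to $Y_k$, yields

$$
\sum_{k\le n}e_k^2\le CS_n. \tag{A.3}
$$

**Step 2: the subproblems.** By (E), $\hat x_i$ solves (8). The objectives of (8) and (9) are $\tau$-strongly convex and differ by an affine function with slope $Ny_i-\nabla F(x_i)$. Adding their quadratic growth inequalities at the two minimizers gives

$$
\tau\|\tilde x_i-\hat x_i\|^2\le\big(Ny_i-\nabla F(x_i)\big)^T(\hat x_i-\tilde x_i).
$$

By (A.2),

$$
\|\tilde x_i-\hat x_i\|\le Ce_k. \tag{A.4}
$$

Since $p(\hat x_i)=0$ and $p$ is Lipschitz, $p(\tilde x_i)\le Ce_k$. Put $q_k=\max_ip(x_i[k])\ge0$ and $c=\max_ic_i$. Then

$$
q_{k+1}\le(1-\alpha_k)q_k+C\alpha_ke_k,\qquad
Ny_i^Td_i+\frac\tau2\|d_i\|^2\le c\,q_k+Ce_k. \tag{A.5}
$$

The first inequality is convexity of $p$ applied to (10). The second follows from (5) by comparing the objective of (9) at $\tilde x_i$ and at $x_i$. Its term $Ce_k$ is superfluous here and is included for reuse in Appendix (4).

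**Step 3: descent.** Since $\nabla F$ is Lipschitz,

$$
F(\bar x_{k+1})\le F(\bar x_k)+\frac{\alpha_k}N\sum_i\nabla F(\bar x_k)^Td_i+C\alpha_k^2\|D_k\|^2 .
$$

By (A.2) and (A.5),

$$
\nabla F(\bar x_k)^Td_i\le-\frac\tau2\|d_i\|^2+c\,q_k+Ce_k\big(1+\|D_k\|\big).
$$

Substitute this bound and add $c$ times the first inequality of (A.5). The terms $c\,\alpha_kq_k$ cancel. With $H_k=F(\bar x_k)+c\,q_k$, the inequality $2ab\le a^2+b^2$ gives

$$
H_{k+1}+\frac{\tau}{2N}\alpha_k\|D_k\|^2\le H_k+C\big(\alpha_k^2+e_k^2+\alpha_k^2\|D_k\|^2\big).
$$

Sum over $k\le n$ and use (12), (A.3), and $q_{n+1}\ge0$. For some constant $C_1$ and all $n$,

$$
F(\bar x_{n+1})+\frac{\tau}{2N}\sum_{k\le n}\alpha_k\|D_k\|^2\le C_1S_n .
$$

Choose $k_0$ such that $C_1\alpha_k\le\tau/(4N)$ for $k>k_0$. The terms of $C_1S_n$ with $k>k_0$ are then absorbed on the left:

$$
F(\bar x_{n+1})+\frac{\tau}{4N}\sum_{k\le n}\alpha_k\|D_k\|^2\le C_1S_{k_0}\qquad\text{for all }n.
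$$

Since $F$ is coercive and hence bounded below on $\mathcal K$, the sequence $\{\bar x_k\}$ is bounded and

$$
\sum_k\alpha_k\|D_k\|^2<\infty. \tag{A.6}
$$

As $\alpha_k\le1$, the sequence $\{S_n\}$ is bounded, so $e_k\to0$ by (A.3). This proves (ii).

**Step 4: limit points.** Let $x^*$ be a limit point of $\{\bar x_k\}$. By (A.2) and (A.6), Lemma 5 applies with $z_k=\bar x_k$ and $\delta_k=\|D_k\|$. It provides a subsequence along which $\bar x_k\to x^*$ and $D_k\to0$.

Fix an agent $i$. Since $e_k\to0$, (A.4) shows that $x_i$ and $\hat x_i$ both tend to $x^*$ along this subsequence. In particular $x^*\in\chi$, because $\chi$ is closed. For every $u\in\chi$, (7) and (5) give

$$
M_i\big(u;x_i,\nabla F(x_i)\big)\ge M_i\big(\hat x_i;x_i,\nabla F(x_i)\big)\ge\nabla F(x_i)^T(\hat x_i-x_i)\longrightarrow0 .
$$

By continuity of $R_i(u;\cdot)$ and $\nabla F$, the convex function $\varphi=M_i(\cdot;x^*,\nabla F(x^*))$ is therefore nonnegative on $\chi$. It has value $0$ and gradient $\nabla F(x^*)$ at $x^*$. Thus $x^*$ minimizes $\varphi$ over $\chi$, and (3) yields (2). This proves (i). □

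### (4) Proof of Proposition 7

We bound a run with hard constraints and then show that large penalties reproduce it.

For $u,w\in\Omega$, convexity and (C3) give $\tilde f_i(u;u)-\tilde f_i(w;u)\le\nabla f_i(u)^T(u-w)$. Combining this with (B2) and with (6) for $v=w$ and $w'=u$, we get

$$
R_i(u;w)\le C\big(\|u-w\|+\|u-w\|^2\big). \tag{A.7}
$$

Run (10) and (11) from the given initial data, with (9) replaced by

$$
\tilde x_i=\arg\min_{u\in\chi}M_i(u;x_i,Ny_i).
$$

This *constrained run* does not depend on the $c_i$, and it stays in $\Omega$ by convexity. Relations (A.1)–(A.3) hold for it, since they use only (10), (11), and the initialization.

Now put $q_k=\max_i\operatorname{dist}(x_i[k],\chi)$. Convexity of the distance gives $q_{k+1}\le(1-\alpha_k)q_k$, so $q_k\le q_0$. Let $u$ be the projection of $x_i$ onto $\chi$. By (5), the minimality of $\tilde x_i$, (B3), (A.2), and (A.7),

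$$
Ny_i^Td_i+\frac\tau2\|d_i\|^2\le M_i(u;x_i,Ny_i)\le(L_F+Ce_k)\,q_k+C(q_k+q_k^2)\le c\,q_k+Ce_k
$$

for some constant $c>0$. Hence (A.5) holds, and Step 3 shows that $\{\bar x_k\}$ is bounded and $e_k\to0$. The pairs

$$
(w,\xi)=(x_i[k],Ny_i[k])\qquad\text{and}\qquad(w,\xi)=\big(x_i[k],\nabla F(x_i[k])\big)
$$

of the constrained run therefore form a bounded set.

For such a pair, let $u^*$ minimize $\varphi=M_i(\cdot;w,\xi)$ over $\chi$, and let $\rho$ be a multiplier as in (3). Taking $u=x^\circ$ in (3) and using (5), we obtain

$$
\sigma\|\rho\|_1\le\varphi(x^\circ)-\varphi(u^*)\le\varphi(x^\circ)+\frac{\|\xi\|^2}{2\tau}.
$$

By (A.7), the right side is bounded uniformly over all these pairs. Thus $\|\rho\|_1\le c^*$ for a single finite $c^*$. If $c_i\ge c^*$, then for every $u\in\mathcal K$,

$$
\varphi(u)+c_i\,p(u)\ge\varphi(u)+\rho^Tg(u)\ge\varphi(u^*)=\varphi(u^*)+c_i\,p(u^*).
$$

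So $u^*$ minimizes the penalized model, and it is the only minimizer by strong convexity. Applied to the pairs of the first kind, this shows by induction on $k$ that Algorithm 1 coincides with the constrained run. Applied to the pairs of the second kind, it gives (E). □
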